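\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,eucal}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[Random polytopes of nearly maximal volume]
{Random simplices and crosspolytopes of nearly maximal volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks[2]

\begin{document}

\begin{abstract}
Let $W$ be the volume of a random simplex in an $n$-dimensional convex
body, or of a random crosspolytope in a symmetric one, where $n \ge 2$. We
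determine up to absolute constants the least possible value of
$\log(\|W\|_\infty/\|W\|_p)$. It is of order $n$ for $1 \le p \le \sqrt n$,
of order $(n^2/p)^{2/3}$ for $\sqrt n \le p \le n^2$, and of order
$(n^2/p)\log(ep/n^2)$ for $p \ge n^2$. We also find its exact asymptotic
behavior as $p/n^2 \to \infty$.
\end{abstract}

\maketitle

\section{Introduction} \label{S:intro}

Write $\K^n$ for the class of convex bodies in $\R^n$, and $\K_s^n$ for the
subclass of those which are symmetric about the origin. Throughout,
$n \ge 2$, and $|\cdot|$ stands for the volume of a set or the Euclidean
length of a vector. Given independent uniform points $x_1, x_2, \ldots$ of
$K$, put
\begin{align*}
U_K &= \frac{|\conv\{x_1, \ldots, x_{n+1}\}|}{|K|} && (K \in \K^n), \\
V_K &= \frac{|\conv\{\pm x_1, \ldots, \pm x_n\}|}{|K|} && (K \in \K_s^n).
\end{align*}
Our statements hold for both variables, so we let $W_K$ denote either one,
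with the understanding that $K$ is symmetric when $W_K = V_K$. As
$p \to \infty$, the norm $\|W_K\|_p$ increases to $\|W_K\|_\infty$, the
fraction of $K$ filled by a largest inscribed simplex or crosspolytope. We
ask how fast this can happen, that is, how small the gap
$$\delta_p(W_K) = \log \frac{\|W_K\|_\infty}{\|W_K\|_p}$$
can be.

Taken separately, the two norms have a long history. Ellipsoids minimize
the classical moments \cite{Busemann,Groemer} as well as the volume of the
largest simplex \cite{Macbeath}. The second moment is a function of the
isotropic constant \cite{MP,Meckes}, and the solution of the slicing
problem by Klartag and Lehec \cite{KL} implies that $\|W_K\|_p^{1/n}$ is of
order $n^{-1/2}$ for fixed $p \ge 1$ and all $K$. Lower bounds for random
determinants have been used to find large inscribed simplices
\cite{Pivovarov,GMP}. These estimates carry errors which are exponential in
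$n$, and yield no positive lower bound for $\delta_p$ that is valid for all
bodies. The only such bound known to us is due to Meckes
\cite[Proposition 6]{Meckes}:
\begin{equation} \label{E:Meckes}
\delta_p(V_K) \ge \frac np \log\left(1 + \frac pn\right).
\end{equation}
He concluded that the two norms cannot agree asymptotically unless $p$
grows faster than $n$.

Our first theorem shows how far \eqref{E:Meckes} can be improved. The
letters $c, C, c_0, C_0, \ldots$ denote positive absolute constants; those
without subscripts may change at each occurrence. Set
$$\Psi(n,p) = \begin{cases}
n & \text{if } 1 \le p \le \sqrt n, \\
(n^2/p)^{2/3} & \text{if } \sqrt n \le p \le n^2, \\
(n^2/p) \log(ep/n^2) & \text{if } p \ge n^2.
\end{cases}$$

\begin{thm} \label{T:main}
Let $n \ge 2$ and $1 \le p < \infty$.
\begin{enumerate}
\item \label{I:main-all} $\delta_p(W_K) \ge c \Psi(n,p)$ for every $K$.
\item \label{I:main-ex} $\delta_p(W_K) \le C \Psi(n,p)$ for some
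$K \in \K_s^n$, depending on $p$.
\end{enumerate}
\end{thm}

The right side of \eqref{E:Meckes} is always less than $1$. By contrast,
the case $p = 1$ of Theorem \ref{T:main} says that in every convex body the
largest simplex has at least $e^{cn}$ times the volume of an average one.
For large $p$ we can be more precise. Let
$$\kappa = \frac{n^2 + 3n}{4} \ \text{ if } W_K = V_K, \qquad
  \kappa = \frac{n^2 + 5n + 2}{4} \ \text{ if } W_K = U_K.$$

\begin{thm} \label{T:large-p}
Let $n \ge 2$.
\begin{enumerate}
\item \label{I:large-all} For every $K$ and every $p > 0$,
$$\frac{\E W_K^p}{\|W_K\|_\infty^p}
  \le \left(\frac{C n^2 \|W_K\|_\infty^{2/n}}{p}\right)^\kappa
  \le \left(\frac{C n^2}{p}\right)^\kappa.$$
\item \label{I:large-ex} There is a body $K \in \K_s^n$ for which the left
side is at least $(c n^2/p)^\kappa$ for all $p \ge n^2$.
\end{enumerate}
Hence $\inf_K \delta_p(W_K) = \frac{\kappa}{p}
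\bigl(\log \frac{p}{n^2} + O(1)\bigr)$, uniformly in $n \ge 2$ and
$p \ge n^2$.
\end{thm}

In place of $\kappa$, inequality \eqref{E:Meckes} has the exponent $n$. The
explicit formulas of Miles \cite{Miles} and Meckes \cite{Meckes} show that
$p^{-\kappa}$ is the rate of decay for the Euclidean ball $B_2^n$ when $n$
is fixed. In high dimensions, however, the ball is far from extremal. For
it, Theorem \ref{T:large-p}(\ref{I:large-all}) gives the bound
$(Cn/p)^\kappa$. It follows, for instance, that
$\delta_n(W_{B_2^n}) \ge cn$, while $\Psi(n,n) = n^{2/3}$.

\begin{cor} \label{T:threshold}
Let $p = p(n) \in [1, \infty)$. The relation
$\|W_{K_n}\|_p / \|W_{K_n}\|_\infty \to 1$ holds for some sequence of
bodies $K_n \subset \R^n$ if and only if $p/n^2 \to \infty$. It holds for
every such sequence if and only if $p/(n^2 \log n) \to \infty$.
\end{cor}

Behind Theorem \ref{T:main} is an estimate for the chance that a random
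simplex or crosspolytope is nearly as large as possible.

\begin{thm} \label{T:tail}
For $n \ge 2$ and $0 < t \le c_0 n$,
$$\left(1 + \frac{1}{\sqrt t}\right)^{-Cn^2}
  \le \sup_K \Prob\bigl(W_K \ge e^{-t} \|W_K\|_\infty\bigr)
  \le \left(1 + \frac{1}{\sqrt t}\right)^{-cn^2}.$$
\end{thm}

Section \ref{S:gen} sets up common notation for the two cases and states
the known results we need. The deep ones are Milman's reverse
Brunn--Minkowski inequality, Paouris's deviation inequality, and the
theorem of Klartag and Lehec; Theorem \ref{T:large-p} uses only the first
of these. In Section \ref{S:all} we prove the bounds which hold for all
bodies. In Section \ref{S:examples} we construct the examples, which for
$V_K$ and $p \ge \sqrt n$ are intersections of the $\ell_1$ ball $B_1^n$
with Euclidean balls.

\section{General observations} \label{S:gen}

If $W_K = V_K$, let $m = n$, let $u_1, \ldots, u_m$ be the standard basis
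of $\R^n$, and let $Y = \{0\}$, with the unit point mass as its volume. If
$W_K = U_K$, let $m = n+1$, let $u_1, \ldots, u_m$ be the vertices of a
regular simplex inscribed in $S^{n-1}$, and let $Y = \R^n$. In both cases
\begin{equation} \label{E:frame}
\frac nm \sum_{i=1}^m u_i u_i^\top = I, \qquad
\sum_{i=1}^m \langle y, u_i \rangle = 0 \quad (y \in Y).
\end{equation}
A configuration $x = (x_1, \ldots, x_m) \in (\R^n)^m$ can be written
uniquely as $x_i = X u_i + y$, with an $n \times n$ matrix $X = X(x)$ and
$y \in Y$. We have
\begin{equation} \label{E:X}
X = \frac nm \sum_{i=1}^m x_i u_i^\top, \qquad
\sum_{i=1}^m |x_i|^2 = \frac mn \|X\|_\HS^2 + m |y|^2,
\end{equation}
where $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. The first identity
shows that $\det X$ is affine in each $x_i$. The second, with the
arithmetic-geometric mean inequality, shows that
\begin{equation} \label{E:Hadamard}
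|\det X| \le r^n \quad \text{if } x_1, \ldots, x_m \in r B_2^n.
\end{equation}

The polytope generated by $x$ has volume $w |\det X|$, where $w$ is the
volume of the regular crosspolytope or simplex generated by the $u_i$. Note
that $c/n \le w^{1/n} \le C/n$. For a given body $K$ we write
$$D = \max_{x \in K^m} |\det X(x)|, \qquad
  v = \|W_K\|_\infty^{1/n} = \left(\frac{wD}{|K|}\right)^{1/n}, \qquad
  T = \log \frac{\|W_K\|_\infty}{W_K}.$$
Thus $T \ge 0$ and $\E e^{-pT} = \exp(-p\, \delta_p(W_K))$. The law of
$W_K$ is unchanged by invertible linear maps of $K$, and that of $U_K$ also
by translations.

Let $\Sym$ be the space of symmetric $n \times n$ matrices, of dimension
$N = n(n+1)/2$, and let $F = \Sym \times Y$. Volumes in spaces of matrices
refer to the Hilbert--Schmidt norm. Observe that
\begin{equation} \label{E:kappa}
2 \kappa = \dim F + m = m(n+1) - \binom n2, \qquad
\frac{n^2}{4} \le \kappa \le n^2.
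\end{equation}
We will often absorb factors of the form $n^{Cn}$ into $C^{n^2}$.

By polar decomposition, a configuration with $\det X \ne 0$ has a unique
representation $x_i = Q(S u_i + b)$, where $Q \in O(n)$, $S$ is positive
definite, and $b \in Y$. In these coordinates,
\begin{equation} \label{E:polar}
dx = \gamma\, J(S)\, d\sigma(Q)\, dS\, db, \qquad
J(S) = \prod_{i<j} (s_i + s_j).
\end{equation}
Here $\sigma$ is the Haar probability measure, the $s_i$ are the
eigenvalues of $S$, and $\gamma > 0$ depends only on $n$ and $m$. By
invariance it is enough to check this at $Q = I$ and diagonal $S$. There
the differential of $(Q,S) \mapsto QS$ is $(A,H) \mapsto AS + H$, with $A$
skew and $H$ symmetric, and the skew part of $AS + H$ has entries
$\frac12 (s_i + s_j) A_{ij}$.

We will use the following known facts.

\begin{enumerate}
\item[(a)] $c/\sqrt n \le v \le 1$. Indeed, $\E W_K^2$ equals
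$4^n L_K^{2n}/n!$ or $(n+1) L_K^{2n}/n!$, and the isotropic constant $L_K$
is bounded below \cite{MP,Meckes}. For the ball,
$c/\sqrt n \le \|W_{B_2^n}\|_p^{1/n} \le C/\sqrt n$ for all
$1 \le p \le \infty$ \cite[Section 3 and Proposition 2]{Meckes}.

\item[(b)] Every convex body has a linear image $K$ with $|K| = 1$ and
$|K + \sqrt n B_2^n| \le C^n$. For symmetric bodies this is Milman's
theorem \cite{Milman}. In general one applies it to the difference body,
using $|K - K| \le 4^n |K|$ \cite{RS}.

\item[(c)] Suppose that $K$ is isotropic, meaning that $|K| = 1$ and a
uniform point $z \in K$ has mean zero and covariance $L_K^2 I$. Then
$\Prob(|z| \ge C_0 s) \le e^{-s}$ for all $s \ge \sqrt n$. Paouris
\cite{Paouris} proved this with $C L_K$ in place of $C_0$, and $L_K \le C$
by \cite{KL}.

\item[(d)] The unit ball of the operator norm has volume at least
$(c/\sqrt n)^{n^2}$ in the space of all matrices, and at least
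$(c/\sqrt n)^N$ in $\Sym$. The unit ball of the trace norm in $\Sym$ has
volume at most $(C n^{-3/2})^N$. These standard bounds follow from the
inequalities of Jensen and Urysohn, since the mean of the operator norm
over the Euclidean unit sphere of either space is at most $C/\sqrt n$.

\item[(e)] $\sigma\{Q : \|Q - I\|_\op \le \eps\} \ge (c\eps)^{\binom n2}$
for $0 < \eps \le 1$, by Szarek's covering estimate for $O(n)$
\cite{Szarek}.
\end{enumerate}

\begin{lemma} \label{T:deviation}
For every $K$ and every $s \ge C_1/\sqrt n$,
$$\Prob\bigl(W_K^{1/n} \ge s\bigr) \le \exp(-c n^2 s).$$
\end{lemma}
\begin{proof}
We may take $K$ isotropic. The number $n!\, W_K$ is at most a sum of $2^n$
absolute determinants, each formed from $n$ of the points (for $U_K$, $n+1$
terms suffice). Hadamard's inequality and the arithmetic-geometric mean
inequality give
$$W_K^{1/n} \le \frac{2e}{n^2} \sum_{i=1}^m |x_i|.$$
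By (c), $\E \exp(|x_i|/2C_0) \le e^{\sqrt n/2} + 1 \le e^{\sqrt n}$.
Independence and Markov's inequality now bound the probability by
$\exp\bigl(m \sqrt n - n^2 s/(4eC_0)\bigr)$.
\end{proof}

To bound $\delta_p$ from above we can confine each point to its own part of
$K$.

\begin{lemma} \label{T:Jensen}
Let $K_1, \ldots, K_m \subset K$ be convex bodies whose centroids form a
configuration $a$ with $\det X(a) \ne 0$. Then for $p \ge 1$,
$$\delta_p(W_K) \le \log \frac{D}{|\det X(a)|}
  + \frac1p \sum_{i=1}^m \log \frac{|K|}{|K_i|}.$$
\end{lemma}
\begin{proof}
The event that $x_i \in K_i$ for all $i$ has probability
$\prod_i (|K_i|/|K|)$. Given this event the points are still independent,
so the conditional mean of $\det X(x)$ is $\det X(a)$. By Jensen's
inequality, the conditional mean of $|\det X(x)|^p$ is at least
$|\det X(a)|^p$.
\end{proof}

For example, place the centroid of $K$ at the origin, let $x^* \in K^m$
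attain the maximum $D$, and take $K_i = (1 - \eta) x_i^* + \eta K$ with
$\eta = m/(m+p)$. Then $|\det X(a)| = (1-\eta)^n D \ge e^{-nm/p} D$, and so
\begin{equation} \label{E:universal}
\delta_p(W_K) \le \frac{nm}{p}
  \left(1 + \log\left(1 + \frac pm\right)\right)
\end{equation}
for every $K$ and $p \ge 1$.

\section{Random polytopes in arbitrary bodies} \label{S:all}

Lemma \ref{T:deviation} makes a nearly maximal volume unlikely when $v$ is
large. The main estimate of this section does the same when $v$ is small.

\begin{prop} \label{T:key}
For every $K$ and every $t > 0$,
$$\Prob(T \le t) \le (C_2 v^2 t)^\kappa.$$
\end{prop}

We first derive the general bounds of the introduction, and prove the
proposition afterwards. We may assume that $C_1, C_2 \ge 2$.

\begin{proof}[Proof of Theorem \ref{T:large-p}(\ref{I:large-all})]
Integration by parts gives
$$\E e^{-pT} = \int_0^\infty p e^{-pt}\, \Prob(T \le t)\, dt
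  \le \Gamma(\kappa + 1) \left(\frac{C_2 v^2}{p}\right)^\kappa,$$
and $\Gamma(\kappa+1) \le \kappa^\kappa \le n^{2\kappa}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{T:tail}]
Let $c_0 = (e^3 C_1^2 C_2)^{-1}$ and $0 < t \le c_0 n$. If
$C_2 v^2 t \le 1/e$, then Proposition \ref{T:key} gives
$\Prob(T \le t) \le e^{-n^2/4}$. Otherwise
$$\frac ve \ge \frac{1}{\sqrt{e^3 C_2 t}} \ge \frac{C_1}{\sqrt n}.$$
Since $T \le t$ implies $W_K^{1/n} \ge v/e$, Lemma \ref{T:deviation} then
gives $\Prob(T \le t) \le \exp(-cn^2/\sqrt t)$. In either case,
\begin{equation} \label{E:tail}
\Prob(T \le t) \le \exp\bigl(-c n^2 \min\{1, t^{-1/2}\}\bigr).
\end{equation}
This is the required bound if $t \ge C_2^{-2}$. For smaller $t$ we have
$C_2 v^2 t \le \sqrt t \le (1 + t^{-1/2})^{-1/2}$, and Proposition
\ref{T:key} applies directly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}(\ref{I:main-all})]
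Suppose first that $p \le n^2$, and write $\Psi = \Psi(n,p)$. Then
$1 \le \Psi \le n$ and $p \Psi \le n^2 \Psi^{-1/2}$. Take $t = c_0 \Psi$.
By \eqref{E:tail}, both $\Prob(T \le t)$ and $e^{-pt}$ are at most
$\eta = \exp(-c_1 p \Psi)$, for a suitable $c_1$. Therefore
$$1 - \E e^{-pT} \ge (1 - e^{-pt})\, \Prob(T > t) \ge (1 - \eta)^2.$$
As $\eta \le e^{-c_1} < 1$, we obtain
$\E e^{-pT} \le \eta(2 - \eta) \le \eta^c$, which is the assertion.

Now let $p \ge n^2$. Since $p\, \delta_p(W_K) = -\log \E e^{-pT}$ increases
with $p$, it is at least $c n^2$ by the case just treated. By Theorem
\ref{T:large-p}(\ref{I:large-all}) it is also at least
$\kappa \log(p/Cn^2)$. Together these give
$p\, \delta_p(W_K) \ge c n^2 \log(ep/n^2)$.
\end{proof}

It remains to prove Proposition \ref{T:key}. Once the orthogonal factor $Q$
is fixed, the logarithm of the volume is a strictly concave function of
$S$. This is the mechanism behind the uniqueness of the John ellipsoid, and
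of the positive John position of Artstein-Avidan and Putterman \cite{AP}.
We use it quantitatively, to show that for each $Q$ the nearly maximal
configurations form a small set. The difficulty is then to integrate over
$Q$, since the Jacobian $J$ can be very large. We avoid estimating $J$ by
comparing with the configurations in a slightly larger body.

\begin{proof}[Proof of Proposition \ref{T:key}]
By (a), the statement is trivial for $t > n$ if $C_2$ is large enough, so
let $0 < t \le n$. Put $K$ in the position given by (b). Then
$D \le (Cnv)^n$. For $Q \in O(n)$ define
\begin{align*}
R_Q(K) &= \{(S,b) \in F : S \text{ is positive definite},\
   Q(S u_i + b) \in K \text{ for all } i\}, \\
A_Q &= \{(S,b) \in R_Q(K) : \det S \ge e^{-t} D\}.
\end{align*}
The set $R_Q(K)$ is convex, and $A_Q$ is compact.

\begin{claim} \label{C:compare}
$\Prob(T \le t) \le C^{n^2} \sup_Q |A_Q|$.
\end{claim}
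\begin{proof}
Let $K^+ = K + \sqrt n B_2^n$, and let $\Theta$ be the set of
$(H, \beta) \in F$ such that all eigenvalues of $H$ lie in
$[0, \sqrt n/2]$ and $|\beta| \le \sqrt n/2$. The condition on $H$ defines
a translate of the operator norm ball of radius $\sqrt n/4$, so
$|\Theta| \ge c^{n^2}$ by (d).

Suppose that $A_Q$ is not empty, and choose $(S_1, b_1) \in A_Q$ with
$J(S_1)$ maximal. For $(H, \beta) \in \Theta$ we have
$|H u_i + \beta| \le \sqrt n$, and hence
$(S_1 + H, b_1 + \beta) \in R_Q(K^+)$. Adding a positive semidefinite
matrix does not decrease any of the ordered eigenvalues, so
$J(S_1 + H) \ge J(S_1)$. Consequently
$$\int_{A_Q} J(S)\, dS\, db \le |A_Q|\, J(S_1)
  \le \frac{|A_Q|}{|\Theta|} \int_{R_Q(K^+)} J(S)\, dS\, db.$$
Integrating over $Q$, and applying \eqref{E:polar} on both sides, we get
$$\Prob(T \le t) \le \frac{\sup_Q |A_Q|}{|\Theta|}\, |K^+|^m.$$
Finally, $|K^+|^m \le C^{n^2}$ by (b).
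\end{proof}

\begin{claim} \label{C:fiber}
$|A_Q| \le C^{n^2} v^N t^\kappa$ for every $Q \in O(n)$.
\end{claim}
\begin{proof}
Assume that $A_Q$ is not empty. Let $(S_0, b_0)$ maximize $\det S$ on
$A_Q$, and therefore on $R_Q(K)$. For $(S,b) \in A_Q$ put
$$H = S_0^{-1/2} (S - S_0) S_0^{-1/2}, \qquad \beta = S_0^{-1}(b - b_0).$$
The map $H \mapsto S$ has Jacobian
\begin{equation} \label{E:Jacobian}
(\det S_0)^{(n+1)/2} \le (Cnv)^N,
\end{equation}
and when $Y = \R^n$ the map $\beta \mapsto b$ has Jacobian
$\det S_0 \le (Cn)^n$.

Differentiating $\log \det$ at $S_0$ along the segment to $S$ gives
$\tr H \le 0$. Also $\det(I + H) = \det S/\det S_0 \ge e^{-t}$. Thus
\begin{equation} \label{E:trace}
-t \le \log \det(I + H) \le \tr H \le 0.
\end{equation}
Since $h - \log(1+h) \ge \frac14 \min\{h^2, |h|\}$ for $h > -1$, the
eigenvalues $h_j$ of $H$ satisfy
\begin{equation} \label{E:eigen}
\sum_{j=1}^n \min\{h_j^2, |h_j|\} \le 4t.
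\end{equation}

Suppose that $1 \le t \le n$. By \eqref{E:eigen} and the Cauchy--Schwarz
inequality, $\sum |h_j| \le 2\sqrt{nt} + 4t \le 6 \sqrt{nt}$. By (d) and
\eqref{E:Jacobian}, $S$ is confined to a set of volume at most
$(C v \sqrt t)^N$. When $Y = \R^n$, the vector $Qb$ is the average of the
points of the configuration, so $b$ lies in $Q^{-1} K$, which has volume
$1$. As $N/2 \le \kappa$, the claim follows in this range.

Suppose now that $t \le 1$. Then \eqref{E:eigen} gives $|h_j| \le 4$, and
hence
\begin{equation} \label{E:HS}
\|H\|_\HS \le 4 \sqrt t.
\end{equation}
To reach the exponent $\kappa$ we need $m$ constraints of size $t$, and
these come from moving one point at a time. Let $x^0$ and $x$ be the
configurations with coordinates $(Q, S_0, b_0)$ and $(Q, S, b)$. By
\eqref{E:X}, replacing $x_i^0$ with $x_i$ adds
$\frac nm (x_i - x_i^0) u_i^\top$ to the matrix $QS_0$. This multiplies its
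determinant by $1 + \ell_i$, where
\begin{equation} \label{E:ell}
\ell_i = \frac nm
  \bigl\langle S_0^{-1/2} H S_0^{1/2} u_i + \beta,\, u_i \bigr\rangle.
\end{equation}
The new configuration still lies in $K^m$, so
$\ell_i \le e^t - 1 \le 2t$. By \eqref{E:frame} and \eqref{E:trace},
$\sum \ell_i = \tr H \ge -t$. Therefore
\begin{equation} \label{E:ell-bound}
|\ell_i| \le 2mt \qquad (i = 1, \ldots, m).
\end{equation}

Consider the case $W_K = V_K$. For $a \in \R^n$ let
$B_a = S_0^{1/2} \diag(a) S_0^{-1/2}$, with symmetric part $B_a'$ and skew
part $B_a''$. Then $\sum a_i \ell_i = \tr(B_a' H)$, and
$$\|B_a'\|_\HS^2 \ge \|B_a'\|_\HS^2 - \|B_a''\|_\HS^2
  = \tr(B_a^2) = |a|^2.$$
So the matrices $B_a'$ form an $n$-dimensional subspace of $\Sym$, and by
\eqref{E:ell-bound} the orthogonal projection of $H$ onto it has norm at
most $2 n^{3/2} t$. In view of \eqref{E:HS}, $H$ lies in the product of an
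$n$-dimensional ball of radius $2n^{3/2} t$ and an $(N-n)$-dimensional ball
of radius $4 \sqrt t$. Note that $n + (N - n)/2 = \kappa$.

Consider the case $W_K = U_K$. By \eqref{E:trace} and \eqref{E:HS}, $H$
lies in the product of an interval of length $t$, in the direction of $I$,
and an $(N-1)$-dimensional ball of radius $4 \sqrt t$. By \eqref{E:frame}
and \eqref{E:ell}, the vector $\beta - \sum \ell_i u_i$ depends only on
$H$. So for each $H$, the vector $\beta$ lies in an $n$-dimensional ball of
radius $2m^2 t$. Here $1 + (N-1)/2 + n = \kappa$.

The Euclidean unit balls of dimensions $N - n$ and $N - 1$ have volume at
most $C^{n^2} n^{-N}$. In both cases, therefore, $(H, \beta)$ is confined
to a set of volume at most $C^{n^2} n^{-N} t^\kappa$. Multiplying by the
Jacobians proves the claim.
\end{proof}

The two claims give $\Prob(T \le t) \le C^{n^2} v^N t^\kappa$. Since
$0 \le 2\kappa - N \le 2n + 1$ and $v \ge c/\sqrt n$, we have
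$v^N \le C^{n^2} v^{2\kappa}$. As $\kappa \ge n^2/4$, the proposition
follows.
\end{proof}

\section{Random polytopes in truncated balls} \label{S:examples}

Let $P = \conv\{\pm u_1, \ldots, \pm u_m\}$, so that $P = B_1^n$ in the
crosspolytope case. Up to dilation, our examples are the bodies
$P \cap r B_2^n$. The ball caps the maximal volume, through
\eqref{E:Hadamard}. The polytope makes it much more likely than in the ball
that a random point falls near one of the points $r u_i$. Intersections of
$\ell_1$ and $\ell_2$ balls are a familiar source of examples; see for
instance \cite{Klartag}.

\begin{lemma} \label{T:P}
We have $n^{-1/2} B_2^n \subset P$ and $|P| \le (C/n)^n$. If $z$ is uniform
in $P$, then $\E |z|^2 \le 2/n$ and
$\E \langle z, u_i \rangle^2 \le 2/n^2$ for each $i$.
\end{lemma}
\begin{proof}
By \eqref{E:frame}, $\max_i |\langle \xi, u_i \rangle| \ge |\xi|/\sqrt n$
for all $\xi \in \R^n$, which gives the inclusion. Triangulate the boundary
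of $P$ without new vertices. This divides $P$ into simplices
$\conv\{0, y_1, \ldots, y_n\}$, where the $y_j$ are linearly independent
members of $\{\pm u_i\}$. There are at most $(n+1) 2^n$ of them, each of
volume at most $1/n!$. By \eqref{E:frame}, the map
$a \mapsto \sum a_i u_i$ has norm $\sqrt{m/n}$, so $|\sum y_j|^2 \le m$.
The mean of $|z|^2$ over such a simplex is thus
$$\frac{\sum |y_j|^2 + |\sum y_j|^2}{(n+1)(n+2)}
  \le \frac{n + m}{(n+1)(n+2)} \le \frac 2n.$$
By symmetry $\E \langle z, u_i \rangle^2$ does not depend on $i$, and by
\eqref{E:frame} it equals $\frac1n \E |z|^2$.
\end{proof}

\begin{prop} \label{T:middle}
Let $1 \le p \le n^2$, and let $K = P \cap r B_2^n$, where
$$r^2 = \theta^2 + \frac{12}{n}, \qquad
  \theta = \frac12 \left(\frac{p}{n^2}\right)^{1/3}.$$
Then $\delta_p(W_K) \le 28 (n^2/p)^{2/3}$.
\end{prop}
\begin{proof}
By Lemma \ref{T:P} and Markov's inequality, the symmetric convex bodies
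$$G_i = \{z \in P : |z|^2 \le 9/n,\ |\langle z, u_i \rangle| \le 3/n\}$$
have volume at least $|P|/2$. Let $K_i = \theta u_i + (1 - \theta) G_i$.
Then $K_i \subset P$. Since $\theta \le 1/2$, the squared length of a point
of $K_i$ is at most $\theta^2 + 6\theta/n + 9/n \le r^2$. So
$K_i \subset K$, and
$$\log \frac{|K|}{|K_i|} \le \log 2 - n \log(1 - \theta)
  \le 1 + 2n\theta \le 4 n \theta,$$
because $2n\theta = (np)^{1/3} \ge 1$. The centroid of $K_i$ is
$\theta u_i$, and $D \le r^n$ by \eqref{E:Hadamard}. Lemma \ref{T:Jensen}
yields
$$\delta_p(W_K) \le \frac n2 \log\left(1 + \frac{12}{n\theta^2}\right)
  + \frac{4mn\theta}{p}
  \le \frac{6}{\theta^2} + \frac{8 n^2 \theta}{p}
  = 28 \left(\frac{n^2}{p}\right)^{2/3}. \qedhere$$
\end{proof}

For $p \ge n^2$ a single body suffices, and we take advantage of the
freedom to rotate a maximal configuration inside it.

\begin{prop} \label{T:top}
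Let $K = 3P \cap B_2^n$. Then $\Prob(T \le t) \ge (ct)^\kappa$ for
$0 < t \le 1$.
\end{prop}
\begin{proof}
Since $u_i \in K$, \eqref{E:Hadamard} gives $D = 1$. Put
$\eps = \frac14 \sqrt{t/n}$, so that $\eps^2 \le 1/32$, and let
\begin{align*}
\Omega &= \{(H,b) \in F : \|H\|_\op \le 1,\ |b| \le 1\}, \\
\Omega' &= \{(H,b) \in \eps \Omega :
   |\langle H u_i + b, u_i \rangle| \le 2 \eps^2 \text{ for all } i\}.
\end{align*}
If a linear functional $f$ satisfies $|f| \le 2\eps$ on a symmetric convex
body, then the slab $\{|f| \le 2\eps^2\}$ contains at least a fraction
$\eps$ of its volume. This is because, by Brunn's theorem, the volumes of
parallel sections do not increase away from the origin. Applying this $m$
times and using \eqref{E:kappa}, we get
\begin{equation} \label{E:Omega}
|\Omega'| \ge \eps^{\dim F + m} |\Omega| = \eps^{2\kappa} |\Omega|.
\end{equation}

Consider the configurations $x_i = Q(S u_i + b)$ with
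$$S = (1 - 5\eps^2) I + H, \qquad (H,b) \in \Omega', \qquad
  \|Q - I\|_\op \le n^{-1/2}.$$
They satisfy
$$|x_i|^2 \le (1 - 5\eps^2)^2 + 4\eps^2 + 4\eps^2 \le 1, \qquad
  |x_i - u_i| \le 3\eps + n^{-1/2} \le 2n^{-1/2}.$$
By Lemma \ref{T:P}, $x_i \in u_i + 2P \subset 3P$, so $x \in K^m$. Next,
$\|S - I\|_\op \le 2\eps \le 1/2$. Hence $S$ is positive definite and
$J(S) \ge 1$. By \eqref{E:frame},
$\tr H = \frac nm \sum \langle H u_i + b, u_i \rangle \ge -2n\eps^2$. Since
$\log(1+h) \ge h - h^2$ for $|h| \le 1/2$,
$$\log \det S \ge \tr(S - I) - \|S - I\|_\HS^2
  \ge -11 n \eps^2 \ge -t.$$
So $T \le t$ for all these configurations. From \eqref{E:polar}, (e) and
\eqref{E:Omega},
\begin{equation} \label{E:lower}
|K|^m\, \Prob(T \le t) \ge \gamma |\Omega|
  \left(\frac{c}{\sqrt n}\right)^{\binom n2}
  \left(\frac{t}{16 n}\right)^\kappa.
\end{equation}

To estimate $\gamma |\Omega|$, consider all configurations $X u_i + y$ with
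$\|X\|_\op \le 1$ and $|y| \le 1$. By \eqref{E:X} the map
$(X,y) \mapsto x$ does not decrease distances, so by (d) they fill a volume
of at least $(c/\sqrt n)^{nm}$. By \eqref{E:polar} the same volume is at
most $2^{\binom n2} \gamma |\Omega|$. Thus
$\gamma |\Omega| \ge c^{n^2} n^{-nm/2}$. By \eqref{E:kappa},
$$\frac{nm}{2} + \frac12 \binom n2 + \kappa = nm + \frac m2,$$
so the right side of \eqref{E:lower} is at least
$c^{n^2} n^{-nm} t^\kappa$. It remains to divide by
$|K|^m \le |3P|^m \le (C/n)^{nm}$.
\end{proof}

\begin{proof}[End of the proofs of Theorems \ref{T:main}, \ref{T:large-p}
and \ref{T:tail}]
For $p \ge n^2$, Proposition \ref{T:top} with $t = n^2/p$ gives
$$\E e^{-pT} \ge e^{-n^2}\, \Prob(T \le t) \ge (cn^2/p)^\kappa.$$
This proves Theorem \ref{T:large-p}(\ref{I:large-ex}), and also Theorem
\ref{T:main}(\ref{I:main-ex}) for $p \ge n^2$. For
$\sqrt n \le p \le n^2$ the latter follows from Proposition \ref{T:middle}.
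For $p \le \sqrt n$ it follows from (a), with $K = B_2^n$.

The lower bound in Theorem \ref{T:tail} follows from Proposition
\ref{T:top} for $t \le 1$, and by monotonicity for $t \le 56$. For larger
$t$, note that if $\delta_p(W_K) \le t/2$ and $pt \ge 2$, then
\begin{equation} \label{E:moment-tail}
\Prob(T \le t) \ge \E e^{-pT} - e^{-pt}
  \ge e^{-pt/2} - e^{-pt} \ge e^{-pt}.
\end{equation}
If $56 \le t \le n$, this applies to the body of Proposition \ref{T:middle}
with $p = n^2 (56/t)^{3/2}$, and gives
$\Prob(T \le t) \ge \exp(-C n^2/\sqrt t)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{T:threshold}]
The first assertion follows from Theorem \ref{T:main}, since
$\Psi(n,p) \to 0$ exactly when $p/n^2 \to \infty$. If
$p/(n^2 \log n) \to \infty$, then $\delta_p(W_K) \to 0$ uniformly in $K$ by
\eqref{E:universal}. Conversely, suppose that
$\delta_p(W_{B_2^n}) \to 0$. By the first assertion, $p \ge n^2$ for large
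$n$. Theorem \ref{T:large-p}(\ref{I:large-all}) and (a) then give
$$\delta_p(W_{B_2^n}) \ge \frac{\kappa}{p} \log \frac{cp}{n}
  \ge \frac{n^2}{4p} \log(cn)$$
for large $n$, so $p/(n^2 \log n) \to \infty$.
\end{proof}

We close by noting that the body in Proposition \ref{T:middle} has to
depend on $p$. Let $\sqrt n \le p \le n^2$, write $\Psi = \Psi(n,p)$, and
suppose that $\delta_p(W_K) \le \lambda \Psi$ for some $\lambda \ge 1$. By
\eqref{E:moment-tail},
$$\Prob(T \le 2 \lambda \Psi) \ge \exp(-2 \lambda n^2 \Psi^{-1/2}).$$
Comparison with Proposition \ref{T:key} bounds $v \sqrt\Psi$ from below.
Comparison with Lemma \ref{T:deviation} at $s = v e^{-2\lambda}$ gives
$s \le \max\{C_1 n^{-1/2}, C \lambda \Psi^{-1/2}\}$, which bounds
$v \sqrt\Psi$ from above. Thus any such body satisfies
$$c_\lambda \left(\frac{p}{n^2}\right)^{1/3} \le \|W_K\|_\infty^{1/n}
  \le C_\lambda \left(\frac{p}{n^2}\right)^{1/3},$$
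with positive constants depending only on $\lambda$.

\end{document}
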